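# Batch Conformal Prediction with Optimally Competitive Conditional Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivalid coverage was introduced as a substitute for coverage conditional on the features, which cannot be guaranteed without assumptions. We show that conditional coverage itself admits a distribution-free guarantee in the agnostic sense, and we determine the best possible one.

The *conditional coverage error* of a model is the average, over feature vectors, of the distance between its coverage probability and the target. We are given any class $\mathcal H$ of benchmark models, none of which need be correct, and any collection $\mathcal G$ of intersecting groups. We learn a deterministic model whose error is at most **twice** that of the best benchmark, plus $\tilde O(\sqrt{\log(|\mathcal G||\mathcal H|)/n})$. The bound holds simultaneously conditional on each group and each window of thresholds, with $n$ replaced by the expected number of examples there. On each such event the model also attains the target coverage to the same accuracy. No Lipschitz or density assumption is used.

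The factor two is optimal. More generally, we find the optimal factor for every unimodal penalty on the coverage probability, and one model attains all of these factors. For squared error no finite factor exists, and we give the sharp square-root bound that replaces it. A second algorithm attains the same factors using a classification oracle. In contrast, enforcing group conditional coverage by quantile regression can multiply the conditional coverage error by a factor exponential in the number of groups.

## 1 Introduction

Fix a distribution over labeled examples $(x,y)$ and a non-conformity score $s(x,y)\in[0,1]$. A threshold model $f:\mathcal X\to[0,1]$ turns the score into prediction sets $\mathcal T^f(x)=\{y:s(x,y)\le f(x)\}$. What matters to an individual with features $x$ is the *conditional coverage*
$$c_f(x)=\Pr[y\in\mathcal T^f(x)\mid x].$$
Ideally this equals a target $q$ everywhere. No informative method can promise that for all distributions (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021).

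Jung, Noarov, Ramalingam and Roth (2023) therefore ask that $c_f$ equal $q$ on average over many events. Their algorithm `BatchGCP` achieves this on each group in a collection $\mathcal G$. Their algorithm `BatchMVP` achieves it on each intersection of a group with a level set of $f$, which is called *multivalid* coverage. Both post-process an initial model and lower its pinball loss.

Their analysis follows mean multicalibration (Hébert-Johnson et al., 2018), with pinball loss in place of squared loss. One part of this analogy is missing. For means, excess squared loss equals the squared distance to the ideal predictor. Excess pinball loss is measured in units of the score, and it does not determine how far $c_f$ is from $q$. So the question behind these relaxations remains: *how close to conditional coverage can a distribution-free method get, and does multivalidity help it get there?*

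For an event $B$, define
$$\operatorname{Err}(f\mid B)=\mathbb E\big[\,|c_f(x)-q|\;\big|\;B\big].$$
This quantity cannot be estimated in general. When feature vectors do not repeat, a model that covers everyone with probability $q$ can look exactly like one that always covers an unpredictable $q$ fraction of people and never covers the rest. Empirical risk minimization is therefore unavailable. We nevertheless obtain
$$\operatorname{Err}(f\mid B)\le 2\min_{h\in\mathcal H}\operatorname{Err}(h\mid B)+o(1)$$
for an arbitrary benchmark class $\mathcal H$ and for many events $B$ at once. The key is to enforce coverage on the regions where $f$ lies above and below each benchmark. These regions depend on both the features and the threshold, so this is a multivalid constraint.

### 1.1 Our Results

We assume that the data are i.i.d. and, like Jung et al., that conditional score distributions have no atoms.

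**Optimal conditional coverage: `BatchBet`.** Our main result is Theorem 4.1. We learn a deterministic model $f$ with the following properties on every event $B=\{g(x)=1,\ f(x)\in I\}$, where $g\in\mathcal G$ and $I$ is a window of thresholds:

1. Its coverage is $q$.
2. Its conditional coverage error is at most twice that of every $h\in\mathcal H$.
3. Its pinball loss is at most that of every $h\in\mathcal H$.

Each holds up to $\tilde O\big(\sqrt{\log(|\mathcal G||\mathcal H|)/(n\Pr[B])}\big)$. The first two extend to infinite classes of finite VC dimension and pseudo-dimension. With $\mathcal H=\{f_0\}$, this is a polynomial-time post-processor that makes any model $f_0$ multivalid while at most doubling its conditional coverage error on every group.

**A reduction to classification: `BatchBisect`.** `BatchBet` enumerates $\mathcal H$ and $\mathcal G$. Theorem 3.1 obtains the same factor on every group from polynomially many calls to a weighted classification oracle, at the price of more samples. Conversely, any constant-factor guarantee yields a constant-factor agnostic classifier.

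**The exact factor for every penalty.** One may wish to replace $|c-q|$ by another penalty $\ell(c)$. We give a formula $\kappa(\ell)$ for the best possible factor. Both algorithms attain it for all penalties simultaneously, and Theorem 5.1 shows that no learner does better. If the best benchmark has average penalty $\mathrm{OPT}$, the optimal guarantees include:

| Penalty | Optimal guarantee, up to $o(1)$ |
|---|---|
| Absolute error | $2\,\mathrm{OPT}$ |
| Undercoverage costs $r\ge1$ times overcoverage | $(1+r)\,\mathrm{OPT}$ |
| Squared error | $\mathrm{OPT}+\max(q,1-q)\sqrt{\mathrm{OPT}}$, with optimal coefficient |

**Group conditional coverage alone can be harmful.** Theorem 5.2 gives a distribution with $2k$ binary attributes on which the marginal quantile has exact conditional coverage for all but a $2^{-k}$ fraction of people. Starting from that threshold, `BatchGCP` returns a model that covers each person with probability either $0$ or $1$. Threshold calibration rules this out (Claim 3.1).

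Our results are theoretical, and we have not optimized constants.

### 1.2 Additional Related Work

Gibbs, Cherian and Candès (2025) and Duchi (2025) sharpen and extend the guarantees of `BatchGCP`. These control weighted averages of $c_f-q$. Bounds on the conditional error itself have been proved under regularity or approximation conditions (Kiyani, Pappas and Hassani, 2024; Bao et al., 2026; Min, Peng and Zou, 2026), often for squared error. Theorem 5.1 shows that a constant-factor comparison in squared error requires some such condition. Braun et al. (2025) use classifiers to estimate lower bounds on conditional coverage error. We know of no earlier distribution-free bound with the optimal dependence on the error of a misspecified benchmark.

Comparing two candidates on the set where one exceeds the other is the idea behind minimum-distance density estimation (Yatracos, 1985; Devroye and Lugosi, 2001). For that problem Bousquet, Kane and Moran (2019) proved that the optimal factor is two. Our benchmarks specify only a threshold, not a distribution, and our guarantees hold on intersecting events and for all penalties. Related comparisons appear in regression depth (Rousseeuw and Hubert, 1999) and in the reconciliation of forecasts (Roth, Tolbert and Weinstein, 2023). Deng, Dwork and Zhang (2023) study constraints that depend jointly on features and predictions, under smoothness assumptions. Theorem 5.2 exploits the classical sensitivity of quantile regression to leverage points (He et al., 1990).

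`BatchBet` combines several known tools:

- defensive forecasting (Vovk, Takemura and Shafer, 2005);
- the product update of Cesa-Bianchi, Mansour and Stoltz (2007);
- the randomization between adjacent thresholds of Gupta et al. (2022) and Bastani et al. (2022);
- derandomization by confidence intervals at repeated feature vectors and one seed per cell, following Noarov and Roth (2026).

Calibration over intervals of predictions is studied for means by Rossellini et al. (2025). `BatchBisect` runs probabilistic bisection (Horstein, 1963) at each $x$, and is analyzed like the simulation algorithms of outcome indistinguishability (Dwork et al., 2021).

## 2 Preliminaries

The feature space $\mathcal X$ is a standard Borel space with a fixed measurable total order, such as the lexicographic order on $\mathbb R^d$. Groups are indicator functions $g:\mathcal X\to\{0,1\}$, benchmarks are functions $h:\mathcal X\to[0,1]$, and $q\in(0,1)$. Unless stated otherwise, $\mathcal G$ and $\mathcal H$ are finite and nonempty.

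We work directly with pairs $(x,s)$ of features and scores. Let $F_x$ be the conditional CDF of $s$. We assume each $F_x$ is continuous, so $F_x(0)=0$, $F_x(1)=1$ and $c_f(x)=F_x(f(x))$. A distribution is *$\rho$-Lipschitz* if every $F_x$ is.

If a model is randomized, $c_f$ is evaluated at the threshold actually drawn. Randomizing between full and empty sets thus gives $c_f\in\{0,1\}$.

We write $PB(f\mid B)$ for the expected pinball loss $q(s-f(x))_++(1-q)(f(x)-s)_+$ conditional on $B$. Given $x$, the expected loss of a threshold $v$ is convex in $v$ with derivative $F_x(v)-q$.

**Definition 2.1.** A *penalty* is a continuous function $\ell:[0,1]\to[0,\infty)$ that vanishes only at $q$, is nonincreasing on $[0,q]$, is nondecreasing on $[q,1]$, and has $\ell(c)/|c-q|$ bounded. Let $a_+$ and $A_+$ be the infimum and supremum of this ratio over $c>q$. Define $a_-$ and $A_-$ likewise over $c<q$. We set
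$$\operatorname{Err}_\ell(f\mid B)=\mathbb E[\ell(c_f(x))\mid B],\qquad \kappa(\ell)=1+\max\Big\{\frac{A_+}{a_-},\frac{A_-}{a_+}\Big\}.$$

Absolute error has $\kappa=2$, and squared error has $\kappa=\infty$. We also split the absolute error into undercoverage and overcoverage:
$$\operatorname{Under}(h\mid B)=\mathbb E[(q-c_h)_+\mid B],\qquad \operatorname{Over}(h\mid B)=\mathbb E[(c_h-q)_+\mid B].$$

## 3 Algorithms

### 3.1 Algorithmic Preliminaries

Both algorithms aim at the following property, which involves only average coverage and so can be checked from data. All proofs are in the appendices.

**Definition 3.1.** A model $f$ is *$\epsilon$-balanced against $h$ on $B$* if there is an indicator $\chi$, equal to $1$ when $f(x)>h(x)$ and to $0$ when $f(x)<h(x)$, such that
$$\mathbb E[\chi\,(c_f-q)\mid B]\le\epsilon\qquad\text{and}\qquad\mathbb E[(1-\chi)(q-c_f)\mid B]\le\epsilon .$$

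In words, $f$ does not overcover where it is above $h$ and does not undercover where it is below $h$. Ties may be assigned to either side. This freedom is what lets us dispense with smoothness.

**Lemma 3.1.** *Suppose $f$ is $\epsilon$-balanced against $h$ on $B$. Then*
$$\mathbb E[(c_f-c_h)_+\mid B]\le\operatorname{Under}(h\mid B)+\epsilon,\qquad \mathbb E[(c_h-c_f)_+\mid B]\le\operatorname{Over}(h\mid B)+\epsilon.\tag{1}$$
*For every penalty $\ell$,*
$$\operatorname{Err}_\ell(f\mid B)\le\operatorname{Err}_\ell(h\mid B)+A_+\operatorname{Under}(h\mid B)+A_-\operatorname{Over}(h\mid B)+(A_++A_-)\epsilon.\tag{2}$$
*In particular, if $\kappa(\ell)<\infty$ then*
$$\operatorname{Err}_\ell(f\mid B)\le\kappa(\ell)\operatorname{Err}_\ell(h\mid B)+(A_++A_-)\epsilon,\tag{3}$$
*and for squared error*
$$\operatorname{Err}_\ell(f\mid B)\le\operatorname{Err}_\ell(h\mid B)+\max(q,1-q)\sqrt{\operatorname{Err}_\ell(h\mid B)}+\epsilon.\tag{4}$$

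Inequality (1) also limits the prediction sets themselves. If $c_h\ge q$ everywhere, then $\Pr[y\in\mathcal T^f(x)\setminus\mathcal T^h(x)\mid B]\le\epsilon$.

The lemma already shows what threshold calibration contributes. For a model with finite range, Jung et al. define the quantile calibration error
$$Q(f,g)=\sum_v\Pr[f=v\mid g=1]\,\big(\mathbb E[c_f-q\mid f=v,\ g=1]\big)^2 .$$

**Claim 3.1.** *For every constant threshold $\tau$,*
$$\operatorname{Err}(f\mid g=1)\le2\operatorname{Err}(\tau\mid g=1)+2\sqrt{Q(f,g)}.$$

### 3.2 `BatchBisect`: Obtaining Conditional Guarantees from a Classification Oracle

In this subsection the benchmarks take values in $\{0,1/m,\dots,1\}$. Only $\log m$ enters the bounds, so $m$ can reflect machine precision.

Let $i(s)$ be the index with $s\in((i-1)/m,\,i/m]$. For $z\in[0,m]$, *rounding $z$* means using the threshold $\lceil z\rceil/m$ with probability $z-\lfloor z\rfloor$ and $\lfloor z\rfloor/m$ otherwise. This covers a score in bin $i$ with probability
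$$u_i(z)=\min\{1,\max\{0,z-i+1\}\}.$$
The algorithm keeps a probability vector $w(x)$ over bins for each $x$ and predicts its $q$-quantile.

**Algorithm 1: `BatchBisect`$(\mathcal G,\mathcal H,q,\epsilon,\delta)$**

Set $w_i(x)=1/m$ and $T=\lfloor16\epsilon^{-2}\ln m\rfloor+1$. Repeat:

1. Let $z(x)$ be the solution of $\sum_iw_i(x)u_i(z)=q$.
2. Draw $\lceil8\epsilon^{-2}\ln(4T|\mathcal G||\mathcal H|/\delta)\rceil$ fresh examples. For a function $\phi$, let $\hat\beta(\phi)$ be the sample mean of $\phi(x)\,(u_{i(s)}(z(x))-q)$.
3. Maximize $|\hat\beta(\phi)|$ over the functions $g(x)\mathbf 1[z(x)>mh(x)]$ and $g(x)\mathbf 1[z(x)\le mh(x)]$, for $g\in\mathcal G$ and $h\in\mathcal H$.
4. If the maximum is at most $3\epsilon/4$, output the model $f$ that rounds $z(x)$.
5. Otherwise take the maximizer $\phi$, set $\eta=\frac\epsilon4\operatorname{sign}\hat\beta(\phi)$, and update
$$w_i(x)\leftarrow w_i(x)\big(1+\eta\,\phi(x)(u_i(z(x))-q)\big).$$

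Step 3 is weighted classification of the points $(x,z(x))$. After $t$ updates, $w(x)$ is piecewise constant in $i$ with at most $2t+1$ pieces. So $z(x)$ can be evaluated in $O(t^2)$ arithmetic operations.

**Theorem 3.1.** *Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 halts within $T$ rounds and its output has the following properties. For every $g\in\mathcal G$ of positive probability, write $\epsilon_g=\epsilon/\Pr[g=1]$. Then*
$$\big|\Pr[y\in\mathcal T^f(x)\mid g=1]-q\big|\le2\epsilon_g,$$
*and $f$ is $\epsilon_g$-balanced against every $h\in\mathcal H$ on $\{g=1\}$. Hence (1)–(4) hold on every group.*

The proof uses the log-likelihood of $w$ as a potential function. Unlike pinball loss, it makes progress at a rate that does not depend on the steepness of $F_x$.

**Remark 3.1 (Classification is necessary).** Let $q=1/2$, and take binary-labeled data with $\theta(x)=\Pr[\text{positive}\mid x]$. Give positive examples a uniform score on $[1/3,1]$ and negative examples a uniform score on $[0,2/3]$. For $t\in[0,1]$, the threshold $(1+t)/3$ has coverage $\frac12+\frac12(t-\theta(x))$. Thresholds outside this range can be clipped to it without increasing the error.

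A classifier $b$ therefore corresponds to a benchmark $(1+b)/3$ whose conditional coverage error is half its misclassification rate. In the other direction, predicting "positive" with probability $t$ errs with probability at most $|t-\theta|+2\min(\theta,1-\theta)$. So a factor $\kappa$ for conditional coverage gives a factor $\kappa+2$ for agnostic classification.

### 3.3 `BatchBet`: Obtaining Multivalid and Conditional Guarantees Together

Algorithm 1 uses about $\epsilon^{-4}$ examples and outputs a randomized model. Our main algorithm removes both drawbacks and also conditions on the threshold. It takes $2n$ examples and an optional finite set $C_0\subset[0,1]$ of cut points. Put
$$\lambda=4\ln\big(32(2n+1)^2/\delta\big).$$
The first $n$ examples $(x_i,s_i)$ determine the following objects.

**Windows.** Let $C=C_0\cup\{0,\frac1n,\dots,1\}\cup\{s_1,\dots,s_n\}$. A *window* is an interval with endpoints in $C$. It may be open, closed, half-open or a single point.

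**Cells.** Each distinct $x_i$ forms a *cell*. The remaining cells are the open intervals into which these points cut $\mathcal X$. Let $N(x)$ count the indices $i\le n$ with $x_i=x$. This count is constant on each cell.

**Brackets.** If $N(x)\ge1$, let $\hat F_x$ be the empirical CDF of the scores observed at $x$, and let $\sigma=\sqrt{\lambda/N(x)}$. Among those scores, $\operatorname{lo}(x)$ is the largest with $\hat F_x\le q-\sigma$, and $\operatorname{hi}(x)$ is the smallest with $\hat F_x\ge q+\sigma$. When no such score exists, including when $N(x)=0$, use the defaults $\operatorname{lo}(x)=0$ and $\operatorname{hi}(x)=1$ respectively.

**Positions.** The candidate thresholds at $x$ are the elements of $C\cup\{h(x):h\in\mathcal H\}$ that lie in $[\operatorname{lo}(x),\operatorname{hi}(x)]$. Each candidate $v$ gives two *positions*, $(v,-)<(v,+)$, and positions are otherwise ordered by $v$. For a position $p$ with threshold $v$, set $\chi_h(x,p)=1$ if $v>h(x)$ or $p=(h(x),+)$. Otherwise set $\chi_h(x,p)=0$. The second coordinate serves only to break ties.

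**Bettors.** A *bettor* $e$ consists of a group $g$, a window $I$, a level $K\in\{2^j\lambda:0\le j\le\lceil\log_2n\rceil\}$, a stake $\eta_e=\pm K^{-1/2}$, and a function
$$\psi(x,p)\in\{1\}\cup\{\chi_h(x,p),\ 1-\chi_h(x,p),\ v-h(x)\ :\ h\in\mathcal H\}.$$
Its test function is
$$\phi_e(x,p)=g(x)\,\mathbf 1[v\in I]\,\mathbf 1[N(x)\le K]\,\psi(x,p).$$
Note that $|\phi_e|\le1$ and $|\eta_e|\le1/2$.

**Algorithm 2: `BatchBet`$(\mathcal G,\mathcal H,C_0,q,\delta)$**

1. Give every bettor wealth $w_0(e)=1$.
2. For $t=1,\dots,n$:
   - For any $x$, write $S(p)=\sum_ew_{t-1}(e)\eta_e\phi_e(x,p)$, and define a distribution $\pi_t(x)$ on positions as follows. If $S\ge0$ at the first position, use that position. Otherwise, if $S\le0$ at the last position, use that one. Otherwise take the first consecutive pair $p<p'$ with $S(p)<0\le S(p')$, and mix the two so that $S$ has mean zero.
   - Using the example $(x,s)=(x_{n+t},s_{n+t})$, set
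$$Z_t(e)=\mathbb E_{p\sim\pi_t(x)}\big[\phi_e(x,p)(\mathbf 1[s\le v]-q)\big],\qquad w_t(e)=w_{t-1}(e)\,(1+\eta_eZ_t(e)).$$
3. Independently for each cell, draw and store a uniform seed $(t,u)\in\{1,\dots,n\}\times(0,1)$. For $x$ in that cell, let $p(x)$ be the $u$-quantile of $\pi_t(x)$.
4. Output the model $f$ that maps $x$ to the threshold of $p(x)$.

The output is a deterministic function. Training and prediction take a number of arithmetic operations polynomial in $n$, $|\mathcal G|$, $|\mathcal H|$ and $|C_0|$.

## 4 Out of Sample Generalization

Let $J$ be the number of bettors, and put
$$L=3\lambda+2\ln(8J/\delta),\qquad \alpha=\frac{10^4\lambda L}{n}=O\!\left(\frac{\log(n/\delta)\,\log\big(n|\mathcal G||\mathcal H|(|C_0|+1)/\delta\big)}{n}\right).$$

**Theorem 4.1.** *Let $n\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the output of Algorithm 2 has the following properties. For every $g\in\mathcal G$ and every window $I$ such that $B=\{g(x)=1,\ f(x)\in I\}$ has positive probability, write $\epsilon_B=\sqrt{\alpha/\Pr[B]}$. Then:*

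1. $\big|\Pr[y\in\mathcal T^f(x)\mid B]-q\big|\le\epsilon_B$.
2. *$f$ is $\epsilon_B$-balanced against every $h\in\mathcal H$ on $B$. Hence (1)–(4) hold, and in particular*
$$\operatorname{Err}(f\mid B)\le2\min_{h\in\mathcal H}\operatorname{Err}(h\mid B)+2\epsilon_B .$$
3. $PB(f\mid B)\le\min_{h\in\mathcal H}PB(h\mid B)+\epsilon_B$.

Taking $I=[0,1]$ gives guarantees conditional on the group alone. If the benchmarks take values in $C_0$, then $f$ takes values in $C$, and the theorem covers every interval of thresholds.

The proof has three steps, one for each source of randomness. The first concerns the first half of the sample.

**Lemma 4.1.** *With probability at least $1-3\delta/8$:*

- *(a) each open gap between consecutive points of $C$ contains $s$ with probability at most $\lambda/n$;*
- *(b) each cell $D$, with count $N_D$, has $\Pr[D]\le(2N_D+\lambda)/n$;*
- *(c) for each $x$, we have $F_x(\operatorname{lo}(x))\le q\le F_x(\operatorname{hi}(x))$, and every candidate $v$ satisfies $|F_x(v)-q|\le\min\{1,3\sqrt{\lambda/N(x)}\}$.*

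The second step shows that no bettor becomes rich. In earlier analyses, mixing two adjacent thresholds costs the *conditional* probability that the score falls between them. That is where smoothness is needed. Here a comparison with a benchmark changes only between two copies of the same threshold, which costs nothing. Membership in a window changes only at fixed gaps of $C$, whose *marginal* probability is small by (a).

Draw $t$ uniformly, then a fresh $x$, then $p\sim\pi_t(x)$. For a bettor $e$, define
$$\beta_e=\mathbb E[\phi_e(x,p)(F_x(v)-q)],\qquad M_e=\Pr[g(x)=1,\ v\in I,\ N(x)\le K].$$

**Lemma 4.2.** *Fix a first half of the sample satisfying Lemma 4.1. With probability at least $1-\delta/4$ over the second half, every bettor satisfies*
$$|\beta_e|\le\frac{2M_e}{\sqrt K}+\frac{L\sqrt K}{n}.$$

The third step shows that fixing the seeds does little harm. Small cells contribute little variance, and in large cells every candidate threshold is nearly correct.

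**Lemma 4.3.** *Fix a sample satisfying Lemmas 4.1 and 4.2. With probability at least $1-\delta/8$ over the seeds, every bettor for which $\Pr[g=1,\ f\in I]\le KL/n$ satisfies*
$$\big|\mathbb E[\phi_e(x,p(x))(c_f(x)-q)]\big|\le\frac{66L\sqrt{\lambda K}}{n}.$$

The conditional coverage guarantee extends to infinite classes, under the usual measurability conventions.

**Corollary 4.1.** *Suppose $\mathcal G$ has VC dimension at most $d$ and $\mathcal H$ has pseudo-dimension at most $d$, where $d\ge1$. There is a learner that satisfies part 1 of Theorem 4.1 and the displayed inequality of part 2, with*
$$\alpha=O\big(\log(n/\delta)\,(d\log n+\log((|C_0|+1)/\delta))/n\big).$$

This includes the class $f_0+\operatorname{span}(\mathcal G)$ searched by `BatchGCP`, clipped to $[0,1]$, with no bound on the coefficients.

**Remark 4.1.** On a $\rho$-Lipschitz distribution we also recover the calibration notion of Jung et al. Put the multiples of $1/m$ in $C_0$, and round $f$ up to this grid to get $\bar f$. This moves $c_f$ by at most $\rho/m$, and each level set of $\bar f$ corresponds to a window. Part 1 gives
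$$\Pr[g=1]\,Q(\bar f,g)\le2(m+1)\alpha+2\rho^2/m^2 .$$
For $\alpha\le 1$, the best $m$ makes this $O((\rho\alpha)^{2/3})$. The resulting exponent of $n$ is the one shown to be optimal by Collina et al. (2026).

## 5 Lower Bounds

### 5.1 The Factors Are Optimal

The lower bound needs only one group, three constant benchmarks and smooth distributions. We omit the conditioning event when it is all of $\mathcal X$.

**Theorem 5.1.** *Let $\mathcal X=[0,1)$, let $\mathcal H$ consist of the constants $\frac14,\frac12,\frac34$, and write $\mathrm{OPT}=\min_{h\in\mathcal H}\operatorname{Err}_\ell(h)$. For every penalty $\ell$ and every $0\le\kappa'<\kappa(\ell)$ there is $\epsilon_0>0$ with the following property. For every sample size and every learner, possibly randomized, some $4$-Lipschitz distribution has*
$$\mathbb E[\operatorname{Err}_\ell(f)]\ge\kappa'\,\mathrm{OPT}+\epsilon_0 .$$
*For squared error and $0\le\kappa'<\max(q,1-q)$, the same statement holds with right-hand side $\mathrm{OPT}+\kappa'\sqrt{\mathrm{OPT}}+\epsilon_0$.*

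The construction has two hidden types of individuals. The threshold $\frac12$ overcovers one type and undercovers the other. Each of the other two benchmarks repairs one type and leaves the other unchanged. The data look as if there were a single type, for which $\frac12$ is perfect. The learner must therefore stay near $\frac12$ and pay for both errors.

### 5.2 Group Conditional Coverage Is Not Enough

Recall that `BatchGCP` minimizes pinball loss over $f_0+\operatorname{span}(\mathcal G)$. We run it on the true distribution, so sampling error plays no role.

**Theorem 5.2.** *Let $k\ge2$ and $\mathcal X=\{0,1\}^{2k}$, and let $\mathcal G$ consist of the $4k$ groups that fix one attribute. There is a distribution on which:*

1. *the constant $f_0=\frac12$ has marginal coverage $q$ and $\operatorname{Err}(f_0)=2q(1-q)\,2^{-k}$;*
2. *every output $f$ of `BatchGCP` has $c_f\in\{0,1\}$ almost surely and $\operatorname{Err}(f)=2q(1-q)$.*

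No model with marginal coverage $q$ has larger error, because $|c-q|\le c(1-q)+(1-c)q$ on $[0,1]$. On the same distribution, `BatchBet` with $\mathcal H=\{f_0\}$ has error at most $4q(1-q)2^{-k}+o(1)$, and its coverage on every group tends to $q$.

## A Missing Details from Section 3

**Proof of Lemma 3.1.** All expectations are conditional on $B$. Define
$$P_+=\chi\,(c_f-\min\{c_h,q\}),\qquad P_-=(1-\chi)(\max\{c_h,q\}-c_f).$$
Since $P_+=\chi(c_f-q)+\chi(q-c_h)_+$, we have $\mathbb EP_+\le\epsilon+\operatorname{Under}(h\mid B)$. Symmetrically, $\mathbb EP_-\le\epsilon+\operatorname{Over}(h\mid B)$.

Because $F_x$ is nondecreasing, $\chi=1$ implies $c_f\ge c_h$, and $\chi=0$ implies $c_f\le c_h$. Therefore $P_+\ge(c_f-c_h)_+$ and $P_-\ge(c_h-c_f)_+$. This proves (1).

For (2) it suffices to show that pointwise
$$\ell(c_f)\le\ell(c_h)+A_+P_++A_-P_-.$$
Suppose $\chi=1$. If $c_f\le q$, then $c_h\le c_f\le q$, so $\ell(c_f)\le\ell(c_h)$. If $c_f>q$, then $\ell(c_f)\le A_+(c_f-q)\le A_+P_+$. The case $\chi=0$ is symmetric.

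Inequality (3) follows from (2) and
$$\operatorname{Err}_\ell(h\mid B)\ge a_-\operatorname{Under}(h\mid B)+a_+\operatorname{Over}(h\mid B).$$
For squared error, $A_+=1-q$ and $A_-=q$. By Cauchy–Schwarz, $\operatorname{Under}(h\mid B)+\operatorname{Over}(h\mid B)\le\sqrt{\operatorname{Err}_\ell(h\mid B)}$. This gives (4). ∎

**Proof of Claim 3.1.** The indicator $\chi=\mathbf 1[f>\tau]$ is a function of $f$. So both expectations in Definition 3.1 are at most
$$\sum_v\Pr[f=v\mid g=1]\,\big|\mathbb E[c_f-q\mid f=v,\ g=1]\big|\le\sqrt{Q(f,g)}.$$
Apply (3). ∎

**Proof of Theorem 3.1.** By the definition of $z(x)$, each update preserves $\sum_iw_i(x)=1$. It also keeps every weight positive. So $\sum_iw_i(x)u_i(z)$ increases continuously and strictly from $0$ to $1$ on $[0,m]$, and $z(x)$ is well defined.

Let $f$ be the model that rounds the current $z$. The population mean of $\hat\beta(\phi)$ is
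$$\beta(\phi)=\mathbb E[\phi(x)(u_{i(s)}(z(x))-q)]=\mathbb E[\phi(x)(c_f(x)-q)].$$
The summands lie in $[-q,1-q]$, and each round uses fresh data. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat\beta-\beta|\le\epsilon/4$ for all $2|\mathcal G||\mathcal H|$ functions in each of the first $T$ rounds. Assume this event.

The potential $\mathbb E[\ln w_{i(s)}(x)]$ starts at $-\ln m$ and is never positive. In a round with an update, $\eta\beta(\phi)\ge\epsilon^2/8$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, the potential rises by at least
$$\eta\beta(\phi)-\eta^2\ge\epsilon^2/16.$$
The first $T$ rounds therefore cannot all be updates. When the algorithm halts, $|\beta(\phi)|\le\epsilon$ for every $\phi$.

Fix $h$ and put $\chi=\mathbf 1[z(x)>mh(x)]$. As $mh(x)$ is an integer, $f(x)>h(x)$ forces $\chi=1$ and $f(x)<h(x)$ forces $\chi=0$. The bounds for $g\chi$ and $g(1-\chi)$, divided by $\Pr[g=1]$, show that $f$ is balanced. Adding them gives the coverage bound. ∎

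## B Missing Details from Section 4

### B.1 Concentration Bounds

We use four standard facts.

- **Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Let a class of sets have growth function $\Pi$, and let $\hat P$ be the empirical measure of $n$ draws from $P$. With probability at least $1-\delta'$, every set $E$ in the class satisfies $P(E)-\hat P(E)\le\sqrt{\gamma P(E)}$, where $\gamma=4\ln(4\Pi(2n)/\delta')/n$. Consequently $P(E)\le2\hat P(E)+\gamma$.
- **The DKW inequality** (Massart, 1990). An empirical CDF from $N$ draws has uniform error above $\sigma$ with probability at most $2e^{-2N\sigma^2}$.
- **Chernoff's bound.** A sum of independent variables in $[0,R]$ with total mean $M$ is at most $M/2$ with probability at most $e^{-M/(8R)}$.
- **Bernstein's inequality.** Take independent centered variables bounded in absolute value by $R$, with total variance at most $V$. Their sum exceeds $\sqrt{2VL}+2RL/3$ in absolute value with probability at most $2e^{-L}$.

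### B.2 Proof of Lemma 4.1

Intervals in a total order have $\Pi(2n)\le(2n+1)^2$. Apply the relative deviation bound with $\delta'=\delta/8$, once to scores and once to features. In both cases $\gamma\le\lambda/n$. This gives (b). It also gives (a), because gaps of $C$ contain no observed score.

Now condition on $x_1,\dots,x_n$. The scores observed at a value $x$ are i.i.d. from $F_x$, and they are almost surely distinct. By DKW, $\sup|\hat F_x-F_x|\le\sigma$ at every observed $x$, except with probability $2ne^{-2\lambda}\le\delta/8$. On this event $F_x(\operatorname{lo})\le q\le F_x(\operatorname{hi})$, and the same holds for the default values $0$ and $1$.

The function $\hat F_x$ has jumps of size $1/N(x)\le\sigma$. If $\operatorname{lo}$ is an observed score, its maximality gives $\hat F_x(\operatorname{lo})\ge q-2\sigma$, so $F_x(\operatorname{lo})\ge q-3\sigma$. If it is the default, then $1/N(x)>q-\sigma$, so again $F_x(0)=0\ge q-3\sigma$.

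Likewise $F_x(\operatorname{hi})\le q+3\sigma$. For an observed score this follows from minimality, and for the default it follows from $q+\sigma>1$. Monotonicity of $F_x$ gives (c). When $N(x)=0$, (c) is trivial. ∎

### B.3 Proof of Lemma 4.2

**Total wealth grows slowly.** Let $W_t=\sum_ew_t(e)$. Given the past and the features $x$ in round $t$, the expected increase in wealth is
$$G(x)=\mathbb E_{p\sim\pi_t(x)}[S(p)(F_x(v)-q)].$$
In the first two cases of the definition of $\pi_t$, Lemma 4.1(c) gives $G(x)\le0$.

In the third case, let $v\le v'$ be the thresholds of $p$ and $p'$, and let $\theta$ be the probability of $p'$. Since $S$ has mean zero,
$$G(x)=\theta S(p')\,(F_x(v')-F_x(v))\le(S(p')-S(p))\Pr[v<s<v'\mid x].$$
This is zero if $v=v'$. Otherwise $p=(v,+)$ and $p'=(v',-)$, and no point of $C$ and no value $h(x)$ lies in $(v,v')$. Three facts follow.

- Every $\chi_h$ takes the same value at $p$ and $p'$.
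- $v'-v\le1/n$, so every $\psi$ changes by at most $1/n$.
- If exactly one of $v,v'$ lies in a window $I$, then one of them is an endpoint of $I$. In that case $(v,v')\subseteq\Gamma_I$, where $\Gamma_I$ is the union of the at most four gaps of $C$ adjacent to the endpoints of $I$.

Hence for a bettor with window $I_e$,
$$|\phi_e(x,p')-\phi_e(x,p)|\,\Pr[v<s<v'\mid x]\le\Pr[s\in\Gamma_{I_e}\mid x]+1/n.$$
In all three cases, then,
$$G(x)\le\tfrac12\sum_ew_{t-1}(e)\big(\Pr[s\in\Gamma_{I_e}\mid x]+1/n\big).$$
The sets $\Gamma_I$ do not depend on $x$. Averaging over $x$ and using Lemma 4.1(a) gives $\mathbb E[W_t\mid\text{past}]\le(1+3\lambda/n)W_{t-1}$. Thus $\mathbb EW_n\le Je^{3\lambda}$. By Markov's inequality, with probability at least $1-\delta/8$,
$$\ln w_n(e)\le3\lambda+\ln(8J/\delta)\quad\text{for all }e.\tag{5}$$

**Bias forces wealth to grow.** Fix $e$, write $Z_t=Z_t(e)$ and $\eta=\eta_e$, and let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. For $a\ge-1/2$ we have $1/(1+a)\le1-a+2a^2$. Therefore
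$$\mathbb E_t\big[(1+\eta Z_t)^{-1}\big]\le\exp\big(-\eta\,\mathbb E_tZ_t+2\eta^2\,\mathbb E_tZ_t^2\big).$$
It follows that
$$w_n(e)^{-1}\exp\Big(\eta\sum_t\mathbb E_tZ_t-2\eta^2\sum_t\mathbb E_tZ_t^2\Big)$$
has expectation at most one. With probability at least $1-\delta/8$, it is at most $8J/\delta$ for every $e$.

By definition $\sum_t\mathbb E_tZ_t=n\beta_e$. Since $Z_t^2\le|Z_t|$, we also have $\sum_t\mathbb E_tZ_t^2\le nM_e$. Combining these with (5) gives
$$\eta n\beta_e-2\eta^2nM_e\le L.$$
This holds for both stakes $\eta=\pm K^{-1/2}$, which proves the lemma. ∎

### B.4 Proof of Lemma 4.3

Fix a bettor $e$. For each cell $D$, define the following expectations over a fresh $x$:
$$Y_D=\Pr[x\in D,\ g=1,\ f\in I,\ N(x)\le K],\qquad X_D=\mathbb E\big[\mathbf 1[x\in D]\,\phi_e(x,p(x))(c_f(x)-q)\big].$$
The pair $(X_D,Y_D)$ depends only on the seed of $D$, so these pairs are independent. Taking expectations over seeds, $\sum_D\mathbb EY_D=M_e$ and $\sum_D\mathbb EX_D=\beta_e$.

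Both variables vanish if $N_D>K$. Otherwise Lemma 4.1(b) and $K\ge\lambda$ give $Y_D\le\Pr[D]\le3K/n$. Put $b_D=\min\{1,3\sqrt{\lambda/N_D}\}$. Parts (b) and (c) of Lemma 4.1 give $b_D^2\Pr[D]\le19\lambda/n$ and $|X_D|\le b_DY_D$. Hence
$$X_D^2\le\frac{19\lambda}{n}Y_D\qquad\text{and}\qquad|X_D|\le\frac{8\sqrt{\lambda K}}{n}.$$

**Case (i): $M_e>24KL/n$.** By Chernoff's bound, $\sum_DY_D>12KL/n$ except with probability $e^{-L}$. Then $\Pr[g=1,\ f\in I]>KL/n$, and there is nothing to prove.

**Case (ii): $M_e\le24KL/n$.** Apply Bernstein's inequality with $V=456\lambda KL/n^2$ and $R=16\sqrt{\lambda K}/n$. Except with probability $2e^{-L}$,
$$\Big|\sum_DX_D-\beta_e\Big|\le\frac{41L\sqrt{\lambda K}}n.$$
Lemma 4.2 and $\lambda\ge4$ give $|\beta_e|\le49L\sqrt K/n\le25L\sqrt{\lambda K}/n$. Adding the two bounds gives the claim for $e$.

The total failure probability is at most $2Je^{-L}\le\delta/8$. ∎

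### B.5 Proof of Theorem 4.1

The three lemmas hold together with probability at least $1-\delta$. Fix $B$ and $\psi$, and let $\mu=\Pr[B]$. We show that
$$\big|\mathbb E[\mathbf 1_B\,\psi(x,p(x))(c_f-q)]\big|\le\sqrt{\alpha\mu}.\tag{6}$$
If $\mu\le\lambda L/n$, the left side is at most $\mu\le\sqrt{\alpha\mu}$. Otherwise there is a level $K$ with $\mu\le KL/n<2\mu$.

By Lemma 4.3, points with $N(x)\le K$ contribute at most $66L\sqrt{\lambda K}/n$ in absolute value. By Lemma 4.1(c), the other points contribute at most $3\mu\sqrt{\lambda/K}\le3L\sqrt{\lambda K}/n$. The total is at most
$$69\sqrt{\lambda L/n}\,\sqrt{2\mu}\le\sqrt{\alpha\mu},$$
which proves (6).

Divide (6) by $\mu$. The choice $\psi=1$ gives part 1. The choices $\chi_h$ and $1-\chi_h$ give part 2, with $\chi=\chi_h(x,p(x))$. For part 3, convexity of the pinball loss gives
$$PB(f\mid B)-PB(h\mid B)\le\mathbb E[(f-h)(c_f-q)\mid B],$$
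and we take $\psi=v-h(x)$. ∎

### B.6 Proof of Corollary 4.1

Keep one group for each pattern $(g(x_i))_{i\le n}$ and one benchmark for each pattern $(\mathbf 1[s_i\le h(x_i)])_{i\le n}$. By Sauer's lemma, at most $(n+1)^d$ of each remain. Run Algorithm 2 with these finite classes and confidence parameter $\delta/2$. Theorem 4.1 still applies, because Lemma 4.1 does not involve the classes and the other two lemmas condition on the first half of the sample. Let $\alpha_0$ be the resulting value of $\alpha$.

Apply the relative deviation bound to symmetric differences within each original class. With probability at least $1-\delta/2$, every $g$ and $h$ have retained representatives $g'$ and $h'$ with
$$\Pr[g\ne g']\le\gamma,\qquad\mathbb E|c_h-c_{h'}|=\Pr\big[\mathbf 1[s\le h(x)]\ne\mathbf 1[s\le h'(x)]\big]\le\gamma,$$
where $\gamma=O((d\log n+\log(1/\delta))/n)$.

Let $B'$ be the event $B$ with $g'$ in place of $g$. Multiply the two inequalities for $(B',h')$ by $\Pr[B']$. Replacing $(B',h')$ by $(B,h)$ then changes each expectation by $O(\gamma)$. If $\Pr[B]\ge\gamma$, we have $\Pr[B']\le2\Pr[B]$, so the additive error is $O(\sqrt{(\alpha_0+\gamma)\Pr[B]})$.

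Take $\alpha$ to be a sufficiently large constant multiple of $\alpha_0+\gamma$. In the remaining case $\Pr[B]<\gamma$, we have $\epsilon_B\ge1$ and the claims are trivial. ∎

## C Missing Details from Section 5

### C.1 Proof of Theorem 5.1

Choose $0\le c_-<q<c_+\le1$, and let $\theta\in(0,1)$ satisfy $\theta c_++(1-\theta)c_-=q$. Define two $4$-Lipschitz CDFs by linear interpolation of the following values.

| $v$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| $F_+(v)$ | $0$ | $q$ | $c_+$ | $c_+$ | $1$ |
| $F_-(v)$ | $0$ | $c_-$ | $c_-$ | $q$ | $1$ |

The mixture $\bar F=\theta F_++(1-\theta)F_-$ equals $q$ only at $v=\frac12$. Put
$$\Phi_0(v)=\ell(\bar F(v)),\qquad\Phi_1(v)=\theta\,\ell(F_+(v))+(1-\theta)\,\ell(F_-(v)).$$
Write $E_+=\theta\ell(c_+)$ and $E_-=(1-\theta)\ell(c_-)$. At $\frac14,\frac12,\frac34$, the function $\Phi_1$ takes the values $E_-$, $E_++E_-$ and $E_+$ respectively.

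**The distributions.** Features are uniform on $[0,1)$. Under the *null distribution*, $F_x=\bar F$ for all $x$, so $\mathrm{OPT}=0$.

To draw an *alternative*, split $[0,1)$ into $N$ equal blocks. Independently in each block, mark a uniformly rotated cyclic subinterval of relative length $\theta$. Set $F_x=F_+$ at marked points and $F_x=F_-$ elsewhere. Every alternative has $\mathrm{OPT}=\min(E_+,E_-)$.

**The learner cannot tell them apart.** Let $v$ be the learner's threshold at a fresh test point after training on $n$ examples. Except with probability $(n+1)^2/N$, the $n+1$ feature vectors fall in distinct blocks. Given such features, their marks under a random alternative are independent Bernoulli$(\theta)$ variables. The training scores are then i.i.d. from $\bar F$, and they are independent of the test point's mark. So the learner's expected penalty, averaged over alternatives, is at least
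$$\mathbb E_{\rm null}[\Phi_1(v)]-\|\ell\|_\infty(n+1)^2/N.\tag{7}$$

Fix $\xi>0$. By continuity there is an open neighborhood of $\frac12$ on which $\Phi_1\ge E_++E_--\xi/3$. Outside it, $\Phi_0\ge\zeta$ for some $\zeta>0$. Choose
$$\epsilon_0=\min\Big\{\xi,\ \frac{\zeta\xi}{3(E_++E_-)}\Big\}.$$

If $\mathbb E_{\rm null}[\Phi_0(v)]\ge\epsilon_0$, the null distribution proves the theorem. Otherwise, by Markov's inequality, $v$ leaves the neighborhood with probability at most $\epsilon_0/\zeta$. Then $\mathbb E_{\rm null}[\Phi_1(v)]\ge E_++E_--2\xi/3$. Taking $N$ large in (7), some alternative satisfies
$$\mathbb E[\operatorname{Err}_\ell(f)]\ge E_++E_--\xi.\tag{8}$$

**Choosing the parameters.** Since $\theta(c_+-q)=(1-\theta)(q-c_-)$,
$$\frac{E_+}{E_-}=\frac{\ell(c_+)/(c_+-q)}{\ell(c_-)/(q-c_-)}.$$
The supremum of $(E_++E_-)/\min(E_+,E_-)$ over $c_\pm$ is therefore exactly $\kappa(\ell)$. Choose $c_\pm$ so that this ratio exceeds $\kappa'$, and set $2\xi=E_++E_--\kappa'\min(E_+,E_-)$. Then (8) gives the first claim.

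For squared error, suppose $q\ge\frac12$, and take $c_-=0$ and $c_+=q+u$ with $u$ small. Then $\theta=q/(q+u)$, and
$$\mathrm{OPT}=E_+=\theta u^2,\qquad E_-=q\theta u=q\sqrt{\theta\,\mathrm{OPT}}.$$
For small enough $u$ we have $q\sqrt\theta>\kappa'$. Set $2\xi=(q\sqrt\theta-\kappa')\sqrt{\mathrm{OPT}}$ and apply (8). If $q<\frac12$, argue symmetrically with $c_+=1$ and $c_-=q-u$. ∎

### C.2 Proof of Theorem 5.2

Let $N=2^k$ and $\Delta=1/(4N)$, and read $x$ as a pair $(a,b)$ of $k$-bit integers. Draw $i$ uniformly from $\{0,\dots,N-1\}$ and let $i'=i+1\bmod N$. With probability $q$, set $x=(i',i)$ and call it a *plus point*. Otherwise set $x=(i,i')$ and call it a *minus point*. These $2N$ points are distinct because $N\ge4$.

The score distributions are as follows.

- If $i<N-1$, the score is uniform on $[\frac12-q\Delta,\ \frac12+(1-q)\Delta]$.
- At the plus point with $i=N-1$, it is uniform on $[0,\frac14]$.
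- At the minus point with $i=N-1$, it is uniform on $[\frac34,1]$.

The constant $\frac12$ has coverage exactly $q$ whenever $i<N-1$. At the two remaining points, which have masses $q/N$ and $(1-q)/N$, its coverage is $1$ and $0$ respectively. This proves part 1.

The model $f^*(a,b)=\frac12+\Delta(a-b)$ lies in $f_0+\operatorname{span}(\mathcal G)$ and takes values in $(\frac14,\frac34)$. When $i<N-1$, it equals $\frac12+\Delta$ at plus points and $\frac12-\Delta$ at minus points. So it covers every plus point with probability $1$ and every minus point with probability $0$, including the two points with $i=N-1$.

Each attribute is a uniform bit, both among plus points and among minus points. Hence $\mathbb E[g(x)(c_{f^*}(x)-q)]=0$ for every $g\in\mathcal G$. These expectations are the partial derivatives of the convex, differentiable objective of `BatchGCP`. So $f^*$ is a minimizer.

Any other minimizer $f$ satisfies the same equations, and $f-f^*\in\operatorname{span}(\mathcal G)$. Therefore
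$$\mathbb E[(f-f^*)(c_f-c_{f^*})]=0.$$
By monotonicity of $F_x$, the integrand is nonnegative, and it vanishes only where $c_f=c_{f^*}$. So $c_f=c_{f^*}$ almost surely, and $\operatorname{Err}(f)=2q(1-q)$. ∎
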